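# Counting Large Entries: A Short Proof of Stable Recovery in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Hou's recovery and stability theorem for blind source separation by minimizing cross-correlations. The setting is an invertible instantaneous mixture of $d$ sources whose autocorrelations at $d$ shifts form an invertible matrix. The theorem says that if the demixing matrix has unit rows, and both the sources and the outputs are nearly uncorrelated, then the outputs are close to the sources up to scaling and permutation. Our proof counts the large entries of the matrix that maps sources to outputs: each column has at most one, and each row has at least one. This count replaces the determinant estimate, the Taylor expansion and the singular value perturbation of the original argument, and it includes exact recovery as a special case. For small correlations, it also improves the square-root error bound to a linear one, which is the optimal order.

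## 1 Introduction

Several microphones in one room each record a different blend of the same voices. Blind source separation tries to undo the blending from the recordings alone. Since different voices are nearly uncorrelated, it is natural to look for combinations of the recordings that are nearly uncorrelated too. One must then prove that these combinations are the individual voices.

### 1.1 A Brief Review

For exactly uncorrelated sources, identifiability from time-shifted correlations is classical. The usual proofs reduce it to the uniqueness of eigenvectors [2, 8]. For approximate decorrelation, Afsari [1] derived first order perturbation bounds, and Cai and Li [4] proved error bounds for approximate joint diagonalizers by a much longer argument. These works allow weaker non-degeneracy conditions than ours, but they take the demixing matrix to be invertible. He and Kressner [5] analyze a randomized algorithm for the problem through the perturbation theory of matrix pencils.

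The closest work is that of Hou [6], who minimizes the output cross-correlations subject to a lower bound on the determinant of the demixing matrix. His main result is the stability theorem [6, Theorem 2.12], together with its exact version [6, Theorem 2.7, Corollary 2.8]. His proof is the simplest earlier one that we know. It treats the exact case separately, and in the approximate case it has three stages.

1. A linear system shows that no column of the source-to-output matrix has two large entries.
2. A lower bound on the determinant, combined with a Taylor expansion of the determinant, shows that the large entries form a permutation pattern.
3. Perturbation of singular values, which are assumed distinct, bounds the recovered amplitudes from below [6, Remark 2.13].

### 1.2 Summary of the Main Contributions

We keep the idea of the first stage, which is Hou's, and remove the other two. A unit row of the demixing matrix cannot be mapped to a short vector by a fixed invertible mixing matrix. So when the correlations are small, every *row* of the source-to-output matrix has a large entry, and the pigeonhole principle finishes the proof.

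The resulting Theorem 2.4 contains Hou's theorem, with the same dependence on all parameters, for any number of sources. Its proof is two short paragraphs and relies on no outside result. It does not assume that the demixing matrix is invertible or optimal, and for small correlations it gives a linear error bound. Rescaling the rows then gives a sharper form of Hou's theorem on nearly singular mixtures of two signals [6, Theorem 4.1], which he proves by a separate case analysis.

Recognizing a scaled permutation by counting nonzero entries is an old idea, found for instance in Kruskal's permutation lemma [7]. Counts of entries above a threshold appear in its robust version by Bhaskara, Charikar and Vijayaraghavan [3]. We use neither lemma. Our contribution is the observation that here the most elementary count is enough.

### 1.3 Organization of the Paper

Section 2 states the problem, proves the main theorem, and derives its consequences for exact recovery and for global minimizers. Section 3 treats nearly singular mixing matrices.

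## 2 Recovery of Mixtures: the Instantaneous Case

### 2.1 Problem Setting

Let $s=(s_1,\dots,s_d)^T$ be real source signals, with $d\ge2$. As in [6], where $d=3$, one of them may be noise. We observe $x=As$, where $A$ is an unknown invertible $d\times d$ matrix with largest and smallest singular values $\sigma_M$ and $\sigma_m$. A $d\times d$ demixing matrix $B$ produces the outputs

$$v=Bx=Ps,\qquad P=BA=(p_{ik}).$$

The recovery is *exact* if $P$ is a permutation matrix times an invertible diagonal matrix.

For a vector signal $y$ and a shift $n$, write $c^y_{n,ij}=\mathbb E[y_i(t)y_j(t-n)]$. Here $\mathbb E$ may be an expectation or a sample average, since we use only its linearity. We write $p^i$ for the $i$th row of $P$, and $\|E\|_{\max}$ for the largest absolute value of an entry of a matrix $E$.

### 2.2 Optimization

Fix a finite set $\mathcal I$ of shifts. The method of [6] is

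$$\text{minimize}\quad F(B)=\sum_{i\ne j}\sum_{n\in\mathcal I}(c^v_{n,ij})^2\quad\text{over all } B \text{ with unit rows and } |\det B|\ge b_0. \tag{1}$$

Rows are measured in the Euclidean norm. If $B$ has unit rows, then each $p^i$ is a unit vector times $A$, so

$$\sigma_m\le\|p^i\|_2\le\sigma_M. \tag{2}$$

### 2.3 Physical Assumptions

We use Hou's assumptions and keep his names for them.

**Assumption 2.1 (EpsCorrelation).** *There is $\epsilon\ge0$ such that $|c^s_{n,kl}|\le\epsilon$ for all $k\ne l$ and $n\in\mathcal I$.*

The absolute value is not printed in [6, (34)], but it is used in the proof there. The case $\epsilon=0$ is Hou's assumption ZeroCorrelation.

**Assumption 2.2 (Cstable).** *There are shifts $n_1,\dots,n_d\in\mathcal I$ such that the matrix $\Gamma=(c^s_{n_r,kk})_{r,k=1}^d$ is invertible and $\|\Gamma^{-1}\|_2\le C_s$.*

Any invertible $\Gamma$ satisfies this bound for some $C_s$, so Hou's assumption Cinvertible is covered as well.

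**Assumption 2.3 (Asigma).** *The parameter in (1) satisfies $0\le b_0\le(\sigma_m/\sigma_M)^d$.*

This includes Hou's choice $b_0=C_{cond}^{-d}$ with $\sigma_M/\sigma_m\le C_{cond}$. We need it only to show that (1) has a good feasible point. The main theorem does not use it.

### 2.4 Stability Analysis and Exact Recovery

**Theorem 2.4.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $B$ be any matrix with unit rows and $F(B)\le\delta^2$, where $\delta\ge0$, and put*

$$\eta=d^{3/2}C_s(\sigma_M^2\epsilon+\delta).$$

*Then*

$$P=\Pi\Lambda+E,\qquad \|E\|_{\max}\le\sqrt\eta, \tag{3}$$

*where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and each column of $\Pi$ is a coordinate vector. If moreover $\eta<\sigma_m^2/d$, then $\Pi$ is a permutation matrix and*

$$\min_k|\lambda_k|\ge\frac{\sigma_m}{\sqrt d},\qquad \|E\|_{\max}\le\frac{\sqrt d}{\sigma_m}\,\eta. \tag{4}$$

*Proof.* Fix $i\neq j$. Since $v=Ps$, for every $n\in\mathcal I$ we have

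$$\sum_k c^s_{n,kk}\,p_{ik}p_{jk}=c^v_{n,ij}-\sum_{k\ne l}c^s_{n,kl}\,p_{ik}p_{jl}.$$

By (2), the right side has absolute value at most $\delta+\epsilon\|p^i\|_1\|p^j\|_1\le\delta+d\sigma_M^2\epsilon$. For $n=n_1,\dots,n_d$, the left sides are the coordinates of $\Gamma$ applied to the vector $(p_{ik}p_{jk})_k$. Hence

$$|p_{ik}p_{jk}|\le C_s\sqrt d\,(\delta+d\sigma_M^2\epsilon)\le\eta\qquad\text{for all } k \text{ and all } i\ne j. \tag{5}$$

Call an entry of $P$ *large* if its absolute value exceeds $\sqrt\eta$. By (5), **each column has at most one large entry**. Putting the large entries in $\Pi\Lambda$ and the others in $E$ gives (3), with $\lambda_k=0$ if column $k$ has no large entry. By (2), each row has an entry of absolute value at least $\sigma_m/\sqrt d$. So if $\eta<\sigma_m^2/d$, **each row has a large entry**. Choose one of absolute value at least $\sigma_m/\sqrt d$ in each row. These $d$ entries lie in different columns, so they occupy all the columns and are the only large entries. Thus $\Pi$ is a permutation matrix and $|\lambda_k|\ge\sigma_m/\sqrt d$. By (5), every other entry of column $k$ has absolute value at most $\eta/|\lambda_k|$, which proves (4). $\square$

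The bound (3) is [6, (40)] with $C_d=d^{3/2}$, reading the error term there entrywise. The second part of the theorem contains the remaining assertion of [6, Theorem 2.12], now with an explicit meaning of "small enough". It also gives the amplitude bound sought in [6, Remark 2.13]. Exact recovery [6, Theorem 2.7] is the case $\eta=0$.

**Corollary 2.5.** *Suppose that Assumption 2.1 holds with $\epsilon=0$ and that Assumption 2.2 holds. If $P$ is invertible and $v=Ps$ satisfies $c^v_{n,ij}=0$ for all $i\ne j$ and $n\in\mathcal I$, then $P=\Pi\Lambda$ with $\Pi$ a permutation matrix and $\Lambda$ diagonal and invertible.*

*Proof.* Apply Theorem 2.4 with $A=P$, $B=I$ and $\delta=0$. $\square$

### 2.5 Global Minimizers

To apply Theorem 2.4 to a minimizer of (1), we need one good competitor. As in [6, Theorems 2.6 and 2.11], let $B^*$ be $A^{-1}$ with its rows scaled to unit length. Then

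$$B^*A=\operatorname{diag}(h_1,\dots,h_d),$$

where $1/h_k$ is the length of the $k$th row of $A^{-1}$.

**Theorem 2.6.** *Under Assumptions 2.1 and 2.3, the matrix $B^*$ is feasible for (1), and*

$$F(B^*)\le d^2|\mathcal I|\,(\max_k h_k)^4\epsilon^2\le d^2|\mathcal I|\,\sigma_M^4\epsilon^2. \tag{6}$$

*Proof.* By (2), $\sigma_m\le h_k\le\sigma_M$. Hence $|\det B^*|=h_1\cdots h_d/|\det A|\ge(\sigma_m/\sigma_M)^d\ge b_0$. The output cross-correlations are $h_ih_jc^s_{n,ij}$, which gives (6). $\square$

The feasible set is therefore nonempty. It is also compact, so global minimizers exist.

**Corollary 2.7.** *Under Assumptions 2.1–2.3, every global minimizer of (1) satisfies the conclusions of Theorem 2.4 with $\delta=d\sqrt{|\mathcal I|}\,\sigma_M^2\epsilon$. In particular, it gives exact recovery when $\epsilon=0$.*

*Proof.* A global minimizer satisfies $F(B)\le F(B^*)\le\delta^2$. $\square$

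This contains [6, Corollary 2.8]. Since $b_0=0$ is allowed, the determinant constraint can be dropped from (1) without affecting the corollary.

**Remark 2.8.** For small $\epsilon$, Corollary 2.7 gives an error of order $\epsilon$, and this order cannot be improved. Let $z$ satisfy Assumption 2.1 with $\epsilon=0$, and Assumption 2.2. For small $a>0$, put $s_1=z_1+az_2$ and $s_k=z_k$ for $k\ge2$, and take $A=I$, $b_0=1/2$. The assumptions hold for $s$ with $\epsilon=O(a)$ and with $C_s$ bounded. Let $B$ be the identity matrix with its first row replaced by $(1,-a,0,\dots,0)/\sqrt{1+a^2}$. Then $B$ is feasible and $F(B)=0$. Yet $P=B$ differs from every scaled permutation matrix by at least $a/\sqrt{1+a^2}$ in some entry.

**Remark 2.9.** We do not treat convolutive mixtures. The results in [6, Theorems 3.4 and 3.7] require the matrix [6, (80)] to be invertible. Its rows are flattened Toeplitz matrices, so it has repeated columns whenever the filter length is at least $2$. For filter length $1$, the model is the instantaneous one treated above.

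## 3 Analysis for the Degenerate Case

When $A$ is nearly singular, all rows of $P$ may be short, so the error should be measured relative to their lengths. Put

$$\rho=\frac{\max_k h_k}{\min_k h_k},\qquad \gamma=2d^4\sqrt{|\mathcal I|}\;C_s\,\rho^2\epsilon.$$

The number $h_k$ is the distance from the $k$th column of $A$ to the span of the other columns. The ratio $\rho$ can stay bounded while the condition number of $A$ tends to infinity.

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold and that $\gamma<1/\sqrt d$. For every global minimizer of (1), there is a permutation $\pi$ such that*

$$|p_{ik}|\le\gamma\,\|p^i\|_2\qquad\text{whenever } k\ne\pi(i).$$

*Proof.* Let $U$ be $P$ with its rows scaled to unit length. By (2), the sum of the squared cross-correlations of $Us$ is at most $F(B)/\sigma_m^4\le F(B^*)/\sigma_m^4$. Also,

$$\sigma_m^{-2}=\|A^{-1}\|_2^2\le\sum_kh_k^{-2}\le \frac{d}{\min_k h_k^2}.$$

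By (6), that sum of squares is therefore at most $\delta^2$, where $\delta=d^2\sqrt{|\mathcal I|}\,\rho^2\epsilon$. Apply Theorem 2.4 with mixing matrix $I$ and demixing matrix $U$. Here $\eta=d^{3/2}C_s(\epsilon+\delta)\le\gamma/\sqrt d<1/d$, so (4) gives the claim. $\square$

For two signals, we follow [6, Section 4] and write

$$A=\begin{bmatrix}\sin\varphi&\sin\theta\\ \cos\varphi&\cos\theta\end{bmatrix},\qquad B=\begin{bmatrix}\cos\hat\theta&-\sin\hat\theta\\-\cos\hat\varphi&\sin\hat\varphi\end{bmatrix},\qquad w=|\sin(\varphi-\theta)|>0.$$

Then $h_1=h_2=w$. So $\rho=1$ and $\gamma=32\sqrt{|\mathcal I|}\,C_s\epsilon$, however close the two angles are.

**Corollary 3.2.** *In this setting, suppose that Assumptions 2.1–2.3 hold and that $\gamma\le1/4$. If $B$ is a global minimizer of (1), then, after exchanging $\hat\varphi$ and $\hat\theta$ if necessary,*

$$|\sin(\hat\varphi-\varphi)|\le2\gamma w\qquad\text{and}\qquad|\sin(\hat\theta-\theta)|\le2\gamma w.$$

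*Proof.* We have

$$P=\begin{bmatrix}\sin(\varphi-\hat\theta)&\sin(\theta-\hat\theta)\\ \sin(\hat\varphi-\varphi)&\sin(\hat\varphi-\theta)\end{bmatrix}.$$

Since $|\sin(\alpha+\beta)|\le|\sin\alpha|+|\sin\beta|$, the absolute values of the two entries in a row differ by at most $w$. Let $u=|p_{ik}|$ with $k\ne\pi(i)$. Theorem 3.1 gives $u\le\gamma(2u+w)$, and hence $u\le2\gamma w$. The two choices of $\pi$ give the two orderings of the angles. $\square$

The estimated angles are determined only modulo $\pi$, since changing the sign of a row of $B$ does not affect (1). In that sense, their errors are $O(\epsilon|\varphi-\theta|)$, compared with $O(\sqrt\epsilon\,|\varphi-\theta|)$ in [6, Theorem 4.1]. Hou asks for an extension to more signals under a suitable assumption on the degeneracy of $A$. Theorem 3.1 gives one, the assumption being that $\rho$ is bounded.
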